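# The Length of the Path to Consensus and to the Power Limit of a Stochastic Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the DeGroot model, weak links can make the powers of the influence matrix $P$ converge arbitrarily slowly. We show that they cannot make the path to the limit long. If $P$ has order $n$, $\nu$ final classes, and diagonal entries at least $\gamma>0$, then $\sum_k\|P^{k+1}-P^k\|_\infty\le C(n-\nu)/\gamma$, where $C$ is an absolute constant. The bound is optimal up to the value of $C$. It requires no connectivity, symmetry or reversibility, and no lower bound on the weights of links. We also prove versions for all aperiodic stochastic matrices, with an aperiodicity time in place of $1/\gamma$, and for all time-invariant Laplacian flows. Two consequences are a quantitative form of the Agaev–Chebotarev description of the region of convergence to consensus, and an order-optimal bound on the effect of bounded errors in the opinions that agents announce and use in their updates.

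## 1. INTRODUCTION

Most linear procedures for coordinating a group of agents go back to the model of DeGroot [1]. In this model, the vector of opinions of $n$ agents evolves as

$$s(k)=P^ks(0),\qquad k=0,1,\ldots,\tag{1}$$

where $P$ is a fixed row stochastic matrix. If $P$ is *proper* (aperiodic), i.e., $1$ is its only eigenvalue on the unit circle, then $P^k$ tends to a *power limit* $P^\infty$.

Agaev and Chebotarev [2] studied networks in which (1) need not end in consensus. They proved that consensus is reached exactly when $s(0)$ lies in $T_P=\mathcal R(L)\oplus\operatorname{span}(\mathbf 1)$, where $L=I-P$. Their projection method first projects $s(0)$ orthogonally onto $T_P$ and then runs (1). The first stage moves the opinions as little as possible. This raises two questions about the second stage: how far does it move the opinions, and does it tolerate errors?

Both questions lead to the *length of the path to the power limit*,

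$$\Lambda(P)=\sum_{k=0}^\infty\|P^{k+1}-P^k\|,\tag{2}$$

where $\|\cdot\|$ is the maximum absolute row sum. Estimates based on the spectral gap or the smallest weight blow up near the decomposable networks considered in [2]. Our main result is that $\Lambda(P)$ itself does not. For example, if every agent gives weight at least $1/2$ to its own opinion, then

$$\Lambda(P)\le C\operatorname{rank}L<Cn$$

for every digraph and all weights, with an absolute constant $C$.

Sums like (2) have been studied in several settings. Chazelle [3] bounded the total motion in time-varying bidirectional systems in terms of the smallest weight. Frasca et al. [4] used the Euclidean version of (2), for doubly stochastic matrices, to estimate the effect of quantized messages. Bounds for event-based broadcasting in terms of the spectral gap appear in [5]. For irreducible reversible matrices with nonnegative spectrum, $\Lambda(P)\le2(n-1)$ can be read off from the Micchelli–Willoughby theorem [6], in the form used by Fill [7]. That argument relies on a real spectrum.

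For general digraphs, the classical results concern one instant or one eigenvalue. The zero–two law [8] concerns the convergence of the terms of (2) to zero. In continuous time, Yao's theorem on phase-type densities [9] yields $\|Le^{-tL}\|\le2(n-1)/t$, which is not integrable. Dmitriev and Dynkin [10] showed that a nonzero eigenvalue $\mu$ of $L$ satisfies $|\mu|/\operatorname{Re}\mu\le1/\sin(\pi/n)$. The standard passage from a frequency response to a sum like (2) loses a factor of $n$ [11], so it gives a quadratic bound even on a directed cycle. We know of no earlier linear bound for general digraphs.

The proof borrows four tools: the forest matrices $(I+\tau L)^{-1}$ [12], the loop decomposition of a random walk [13, Chapter 9], Chen's identity for Poisson variables [14], and a Calderón-type reproducing formula (see [15]). The main new step is Lemma 2. It bounds the randomness in the timing of a Markov chain from below in terms of the number of trees in a random spanning forest.

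Sections 2 and 3 contain notation and known facts. Section 4 states the main theorem and shows that it is sharp, and Sections 5 and 6 give the steps of its proof. Sections 7 and 8 apply it to the region of convergence to consensus and to the projection method. Section 9 gives consequences for forest matrices and Laplacian spectra. The longer proofs are in the Appendix.

## 2. BASIC NOTATION

The *communication digraph* $\Gamma$ of $P=(p_{ij})$ has an arc $(j,i)$ of weight $p_{ij}$ whenever $p_{ij}>0$. A *final class* is the vertex set of a strong component that no arc enters from outside. The number of final classes is denoted by $\nu$. A *Kirchhoff matrix* is a real square matrix with zero row sums and nonpositive off-diagonal entries; $L=I-P$ is an example.

For a vector $s$, let $\|s\|=\max_i|s_i|$ and $\operatorname{osc}s=\max_is_i-\min_is_i$. For a matrix $A$, let

$$\|A\|_{(i)}=\sum_j|a_{ij}|,\qquad\|A\|=\max_i\|A\|_{(i)}.$$

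Since $P$ is stochastic, $\|AP\|_{(i)}\le\|A\|_{(i)}$. The range of $A$ is $\mathcal R(A)$, and $\mathbf 1$ is the vector of ones. The Markov chain with transition matrix $P$ is denoted by $X_0,X_1,\ldots$

For a sequence $f$ on $\mathbb Z$, we write $\|f\|_1=\sum_m|f(m)|$ and $\nabla f(m)=f(m)-f(m-1)$. Convolution is denoted by $*$. Sequences defined for $m\ge0$ are extended by zero. A unimodal probability distribution $b$ satisfies $\|\nabla b\|_1=2\max b$.

## 3. THE POWER LIMIT AND THE FOREST MATRICES

For $\tau\ge0$, the *forest matrix* is

$$R_\tau=(I+\tau L)^{-1}=\sum_{m\ge0}\rho_\tau(m)P^m,\qquad\rho_\tau(m)=(1-z)z^m,\quad z=\frac\tau{1+\tau}.\tag{3}$$

It is stochastic, and $\rho_\tau$ is the geometric distribution with mean $\tau$. For a proper matrix $P$, we have (see [2, Section 3])

$$\lim_{\tau\to\infty}R_\tau=P^\infty=(P^\infty)^2,\qquad LP^\infty=0,\qquad\operatorname{tr}P^\infty=\nu,\qquad\operatorname{rank}L=n-\nu.\tag{4}$$

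The convergence $P^k\to P^\infty$ is geometric, so $\Lambda(P)=\sum_k\|LP^k\|$ is finite.

The name of $R_\tau$ comes from the matrix forest theorem [12]. Choose a spanning out-forest of $\Gamma$ with probability proportional to the product of its arc weights, each multiplied by $\tau$. Then $(R_\tau)_{ij}$ is the probability that $i$ belongs to the tree rooted at $j$. Hence $\operatorname{tr}R_\tau$ is the mean number of trees (see also [16]). We use this fact only for interpretation.

## 4. THE LENGTH OF THE PATH TO THE POWER LIMIT

A nearly periodic matrix has a long path even when $n=2$. To measure this effect, define the *aperiodicity time*

$$\theta=\theta(P)=\min\{k\ge1:\ \|P^k-P^{k-1}\|\le1\}.$$

**Proposition 1.** *Let $P$ be stochastic.*

1. *$\theta$ is finite if and only if $P$ is proper.*
2. *If all $p_{ii}\ge1/2$, then $\theta=1$. If all $p_{ii}\ge\gamma>0$, then $\theta\le5/\gamma$.*
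3. *If $P$ is proper, then $\|LP^k\|\le15\sqrt{\theta/k}$ for all $k\ge1$.*

Item 3 is a quantitative form of the zero–two law [8]; we include a proof for completeness. Our main result is the following.

**Theorem 1.** *There is an absolute constant $C_0$ such that every proper stochastic matrix $P$ of order $n$ with $\nu$ final classes satisfies*

$$\Lambda(P)\le C_0\,\theta(P)\,(n-\nu).$$

**Corollary 1.** *If all $p_{ii}\ge\gamma>0$, then $\Lambda(P)\le5C_0(n-\nu)/\gamma$, and every trajectory of (1) satisfies*

$$\sum_{k\ge0}\|s(k+1)-s(k)\|\le\frac{5C_0(n-\nu)}{2\gamma}\operatorname{osc}s(0).$$

Indeed, $s(k)-s(k+1)=LP^k(s(0)-a\mathbf 1)$ for every $a$, and we may take $a$ to be the midpoint of the range of $s(0)$.

**Corollary 2.** *Every Kirchhoff matrix $L$ satisfies*

$$\int_0^\infty\|Le^{-tL}\|\,dt\le C_0\operatorname{rank}L.$$

To see this, take $\delta>0$ so small that $I-\delta L$ is stochastic with diagonal entries at least $1/2$. Theorem 1 gives $\int_0^\infty\|L(I-\delta L)^{\lfloor t/\delta\rfloor}\|\,dt\le C_0\operatorname{rank}L$. Now let $\delta\to0$ and apply Fatou's lemma.

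**Example 1 (rotation).** Let $1\le\nu<n$ and $0<\gamma\le1/2$. Place $r=n-\nu+1$ agents on a directed cycle, each giving weight $\gamma$ to itself and $1-\gamma$ to the next agent. Leave the other agents isolated. Then $\mu=\gamma+(1-\gamma)e^{2\pi\mathrm i/r}$ is an eigenvalue of $P$, so

$$\Lambda(P)\ge\frac{|1-\mu|}{1-|\mu|}\ge\frac{|1-\mu|}{1-|\mu|^2}=\frac1{2\gamma\sin(\pi/r)}\ge\frac{n-\nu+1}{2\pi\gamma}.\tag{5}$$

Since $\theta\le5/\gamma$, the bounds on $\Lambda(P)$ in Theorem 1 and Corollary 1 are attained up to an absolute factor for all such $n,\nu,\gamma$. A directed cycle also shows that Corollary 2 has the right order.

**Example 2 (hierarchy).** Let $p_{i,i+1}=\delta^i$ and $p_{ii}=1-\delta^i$ for $i<n$, and let $p_{nn}=1$. As $\delta\to0$, the first row of $P^k$ at time $k=\lfloor\delta^{1/2-i}\rfloor$ tends to the $i$th unit vector. Thus agent 1 adopts the initial opinions of all the agents in turn, and $\liminf_{\delta\to0}\Lambda(P)\ge2(n-1)$.

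So a network can produce motion of order $n$ on one time scale, and it can have $n-1$ different time scales. Theorem 1 says that these two effects cannot multiply.

**Remark 1.** Some dependence on $\theta$ is necessary, because $\Lambda(P)\ge\theta-1$. It is also necessary that $P$ be fixed. An agent that listens alternately to two stubborn agents with different opinions travels an infinite distance.

## 5. THE PATH OF THE FOREST MATRICES

In Sections 5–8, $P$ is proper. By (4), the curve $\tau\mapsto R_\tau$ is a second path from $I$ to $P^\infty$. Up to sign, its velocity in logarithmic time is

$$E_\tau=-\tau\frac{dR_\tau}{d\tau}=\tau LR_\tau^2=R_\tau-R_\tau^2.\tag{6}$$

In particular, $\|E_\tau\|\le2$. The length of this path is controlled by a standard consequence of the renewal equation.

**Lemma 1.** *If $B$ is substochastic, then every diagonal entry of $(1-z)(I-zB)^{-1}$ is nonincreasing in $z\in[0,1)$.*

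**Proposition 2.** *The path of the forest matrices has length*

$$\int_0^\infty\|E_\tau\|\,\frac{d\tau}\tau\le2(n-\nu).$$

The forest matrices average over time and can therefore miss oscillations. Informally, $E_\tau P^k$ is the part of $P^k$ that oscillates with period of order $\tau$. Put $\varepsilon=1/480$ and define the *damping time*

$$D(\tau)=\min\{k\ge0:\ \|E_\tau P^k\|\le\varepsilon\}.$$

The next proposition compares the two paths. Each scale $\tau$ is counted as many times as there are periods in its damping time.

**Proposition 3.** *We have*

$$\Lambda(P)\le1920\int_0^\infty\frac{D(\tau)}\tau\,\|E_\tau\|\,\frac{d\tau}\tau.$$

## 6. HOW LONG CAN OPINIONS OSCILLATE?

For $0<\omega\le1$, let

$$N(\omega)=\omega\operatorname{tr}\bigl(I-(1-\omega)P\bigr)^{-1},\qquad h(\omega)=N'(\omega).$$

Thus $N(\omega)$ is the mean number of trees in the random forest with $\tau=1/\omega-1$. The function $h$ is continuous, and Lemma 1 and (4) give

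$$h\ge0,\qquad\int_0^1h(\omega)\,d\omega=n-\nu.\tag{7}$$

We shall show that a long-lived oscillation forces $h$ to be large on a long interval. By (7), all time scales then draw on the same total $n-\nu$.

An oscillation dies out when the position of the chain carries little information about the elapsed time. The source of this uncertainty is the time spent in loops. The *loop erasure* of a walk $X_0,\ldots,X_m$ is the self-avoiding path $\eta=(i_0,\ldots,i_d)$ in which $i_0=X_0$, $i_d=X_m$, and $i_{t+1}$ is the state that follows the last visit to $i_t$.

**Lemma 2.** *Let $0<\lambda\le1/2$ and $M=2304/\lambda$. Start the chain at any state and run it for an independent time $\zeta$ with $\mathsf P(\zeta=m)=\lambda(1-\lambda)^m$, $m\ge0$. Let $\eta=(i_0,\ldots,i_d)$ be the loop erasure of the resulting walk.*

1. *Given $\eta$, the time $\zeta$ is distributed as $d+\sum_{m\ge1}mZ_m$, where the $Z_m$ are independent Poisson variables with means $a_m(\eta)\le n(1-\lambda)^m$.*
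2. *Suppose that $\lambda\le\omega\le1$ and $h(\omega)\le1/(8\lambda)$. Then, with probability at least $1/16$,*

$$v(\eta):=\sum_{m\le M}m^2a_m(\eta)\ge\frac1{16\lambda\omega}.$$

Item 1 is the known loop decomposition [13, Chapter 9]. Item 2 says that a single point where $h$ is small guarantees that short loops add substantial variance to the elapsed time. Accumulating this variance along the walk gives a bound on the damping time.

**Proposition 4.** *There are absolute constants $K$ and $C_1$ such that, for all $\tau>0$,*

$$D(\tau)\le C_1\theta\,\bigl(\tau+\tau^2H(\tau)\bigr),$$

*where $H(\tau)$ is the Lebesgue measure of $\{\omega\in(0,1]:\ h(\omega)>\tau/(8K)\}$.*

Theorem 1 now follows. By (7) and Tonelli's theorem, $\int_0^\infty H(\tau)\,d\tau=8K(n-\nu)$. Propositions 2–4 and the bound $\|E_\tau\|\le2$ therefore give

$$\Lambda(P)\le1920\,C_1\theta\left(\int_0^\infty\|E_\tau\|\frac{d\tau}\tau+2\int_0^\infty H(\tau)\,d\tau\right)\le1920\,C_1(2+16K)\,\theta\,(n-\nu).$$

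## 7. THE REGION OF CONVERGENCE TO CONSENSUS: A QUANTITATIVE FORM

By [2, Theorem 1], the opinions converge to $\bar s\mathbf 1$ if and only if the system

$$Ly=s(0)-\bar s\mathbf 1\tag{8}$$

is consistent. The same system also measures the disagreement accumulated on the way.

**Theorem 2.** *Let $P$ be proper, let $s(0)\in T_P$ lead to the consensus $\bar s$, and let $\varrho$ be the smallest value of $\|y\|$ over the solutions of (8). Then*

$$\varrho\le\sum_{k\ge0}\|s(k)-\bar s\mathbf 1\|\le C_0\theta(n-\nu)\,\varrho.$$

Indeed, $s(k)-\bar s\mathbf 1=LP^ky$ for every solution $y$, so Theorem 1 gives the upper bound. The vector $\sum_k(s(k)-\bar s\mathbf 1)$ is itself a solution of (8), which gives the lower bound.

The factor $\theta(n-\nu)$ has the right order. In Example 1, take an eigenvector for $\mu$ of norm $1$. By (5), its real part or its imaginary part is a vector $y$ with $\|y\|\le1$ and $\sum_k\|LP^ky\|\ge(n-\nu)/(4\pi\gamma)$. It remains to put $s(0)=Ly$.

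## 8. THE PROJECTION METHOD WITH INEXACT MESSAGES

Suppose that at step $k$ agent $i$ announces the value $u_i(k)=\tilde s_i(k)+e_i(k)$ instead of its opinion $\tilde s_i(k)$. The error may come from rounding, from an outdated announcement, or from deliberate distortion. As in [4, 5], the adjustments are computed from the announced values:

$$\tilde s_i(k+1)=\tilde s_i(k)+\sum_jp_{ij}\bigl(u_j(k)-u_i(k)\bigr).\tag{9}$$

It is essential here that an agent uses its own announced value as well. Then the disturbance $-Le(k)$ belongs to $\mathcal R(L)$, so it never takes the opinions out of $T_P$. This alone does not say how far repeated disturbances can carry them within $T_P$.

Let $S$ be the orthogonal projection onto $T_P$. By [2], the regularized power limit $P^\infty S$ has the form $\mathbf 1\alpha^{\rm T}$, and the projection method leads to the consensus $\alpha^{\rm T}s(0)$.

**Theorem 3.** *Let $P$ be proper, and let the errors in (9) satisfy $\|e(k)\|\le\delta$ for all $k$.*

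1. *For all $k$, $\ \|\tilde s(k)-P^k\tilde s(0)\|\le C_0\theta(n-\nu)\,\delta$.*
2. *If $\tilde s(0)=Ss(0)$, then $\ \limsup_{k\to\infty}\|\tilde s(k)-\mathbf 1\alpha^{\rm T}s(0)\|\le C_0\theta(n-\nu)\,\delta$.*

Both assertions follow from Theorem 1 and the identity

$$\tilde s(k)-P^k\tilde s(0)=-\sum_{j<k}LP^je(k-1-j).$$

The order in item 1 is optimal. In Example 1, all rows of $LP^j$ belonging to the cycle have the same norm. If the errors are $\pm\delta$ with signs chosen according to one such row, then the deviation at time $k$ is $\delta\sum_{j<k}\|LP^j\|$, which tends to $\delta\Lambda(P)$.

Thus, when the self-weights are at least $1/2$, announcements accurate to $\Delta/(C_0n)$ keep every agent within $\Delta$ of its exact trajectory forever, however weak the links are.

## 9. MORE ON FOREST MATRICES AND LAPLACIAN SPECTRA

By (4), the forest matrices describe the end of the DeGroot process. They also describe most of its course.

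**Corollary 3.** *For every proper stochastic matrix $P$,*

$$\int_0^\infty\bigl\|P^{\lfloor\tau\rfloor}-(I+\tau L)^{-1}\bigr\|\,\frac{d\tau}\tau\le2C_0\theta(n-\nu).$$

To prove this, write (3) as $R_\tau=I+\sum_{m\ge1}z^m(P^m-P^{m-1})$. In $R_\tau-P^{\lfloor\tau\rfloor}$, the coefficient of $P^m-P^{m-1}$ has modulus $z^m\le\tau/m$ for $\tau<m$, and $1-z^m\le m/\tau$ for $\tau\ge m$. Its integral against $d\tau/\tau$ is at most $2$, so the left side is at most $2\Lambda(P)$.

The Dmitriev–Dynkin inequality bounds $|\mu|/\operatorname{Re}\mu$ by a quantity of order $n$ for one eigenvalue. A bound of the same order holds for the sum over all time scales.

**Corollary 4.** *Let $\mu_1,\ldots,\mu_r$ be nonzero eigenvalues of a Kirchhoff matrix $L$ such that $\operatorname{Re}\mu_{j+1}\ge2\operatorname{Re}\mu_j$ for all $j<r$. Then*

$$\sum_{j=1}^r\frac{|\mu_j|}{\operatorname{Re}\mu_j}\le5C_0\operatorname{rank}L.$$

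Here $x_j=\operatorname{Re}\mu_j$ is positive by Gershgorin's theorem, and the intervals $(1/(2x_j),1/x_j)$ are disjoint. On the $j$th interval, $\|Le^{-tL}\|\ge|\mu_j|e^{-tx_j}$, and the integral of the right side exceeds $|\mu_j|/(5x_j)$. Corollary 2 completes the proof.

## 10. CONCLUSION

For a fixed proper influence matrix, the path to the power limit has length at most an absolute constant times the product of the aperiodicity time and the rank of $I-P$. This order is optimal. The same bound controls the total change of opinions, the disagreement accumulated in the region $T_P$, and the sensitivity of the projection method to message errors of the form (9).

The constant produced by our proof is large, and we have not determined the best one. The continuous-time version of Example 2 shows that the constant in Corollary 2 is at least $2$. We do not know whether $2$ suffices there, as it does in Proposition 2.

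## APPENDIX

The following lemma is used in the proofs of Propositions 1 and 4. It converts uncertainty about the elapsed time into a bound on matrices.

**Lemma A.1.** *Fix a state $i$. Let $Y\ge0$ be a random integer with distribution $b$, and let $X^*$ be a random state such that*

$$\mathsf P(Y=k,\ X^*=j)=b(k)(P^k)_{ij}.$$

*Let $W$ be a discrete random element that determines $X^*$. Let $\varphi$ be a sequence on $m\ge0$ with $\sum_mm|\varphi(m)|<\infty$, and put*

$$\Phi=\sum_m\varphi(m)P^m,\qquad\Psi=\sum_{u\in\mathbb Z}\bigl|\mathsf E[\varphi(Y-u)\mid W]\bigr|.$$

*Then, for every integer $k\ge2\,\mathsf EY$,*

$$\|\Phi P^k\|_{(i)}\le2\,\mathsf E\Psi+2\|\nabla b\|_1\sum_mm|\varphi(m)|.$$

**Proof of Lemma A.1.** The sequence $\|\Phi P^u\|_{(i)}$ is nonincreasing, and $\mathsf P(Y\le k)\ge1/2$. Hence

$$\|\Phi P^k\|_{(i)}\le2\sum_{u\ge0}\|b(u)\Phi P^u\|_{(i)}.$$

Write

$$b(u)\Phi P^u=\sum_m\varphi(m)b(u+m)P^{u+m}+\sum_m\varphi(m)\bigl(b(u)-b(u+m)\bigr)P^{u+m}.$$

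The $(i,j)$ entry of the first sum is

$$\mathsf E\bigl[1_{\{X^*=j\}}\varphi(Y-u)\bigr]=\mathsf E\bigl[1_{\{X^*=j\}}\,\mathsf E[\varphi(Y-u)\mid W]\bigr].$$

The moduli of these entries, summed over $j$ and $u$, give at most $\mathsf E\Psi$. For the second sum, use $\sum_u|b(u)-b(u+m)|\le m\|\nabla b\|_1$. ∎

**Proof of Proposition 1.**

1\. If $P$ is proper, then $P^k-P^{k-1}\to0$. Otherwise, some final class is periodic. For a state in that class, the rows of $P^k$ and $P^{k-1}$ have disjoint supports, so $\|P^k-P^{k-1}\|=2$ for all $k$.

2\. If all $p_{ii}\ge1/2$, then $\|P-I\|\le1$. Now let $\gamma\le1/2$ and write $P=\gamma I+(1-\gamma)A$ with $A$ stochastic. Then $P^k=\sum_j\beta(j)A^j$, where $\beta$ is binomial with parameters $k$ and $1-\gamma$. Since $L=(1-\gamma)(I-A)$, Fourier inversion gives

$$\|LP^k\|\le2\max\beta\le\frac1\pi\int_{-\pi}^\pi\Bigl(1-4\gamma(1-\gamma)\sin^2\frac\xi2\Bigr)^{k/2}d\xi\le\frac1\pi\int_{\mathbb R}e^{-k\gamma\xi^2/\pi^2}d\xi=\sqrt{\frac\pi{k\gamma}}.$$

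Thus $\theta\le\pi/\gamma+2\le5/\gamma$.

3\. The entrywise minimum of $P^{\theta-1}$ and $P^\theta$ has row sums at least $1/2$. Hence there are stochastic matrices $A,A_0,A_1$ with

$$P^{\theta-1}=\tfrac12(A+A_0),\qquad P^\theta=\tfrac12(A+A_1).$$

Starting at $i$, make $r=\lfloor k/(2\theta)\rfloor$ moves. For move $t$, toss independent fair coins $c_t,d_t\in\{0,1\}$. Use the transition matrix $A$ if $d_t=1$, and $A_{c_t}$ if $d_t=0$.

Let $X^*$ be the final state, and put $Y=r(\theta-1)+\sum_tc_t$. Given all the $c_t$, the law of $X^*$ is the $i$th row of $P^Y$. Let $W$ consist of $X^*$, all the $d_t$, and those $c_t$ for which $d_t=0$. Given $W$, the variable $Y$ is a constant plus a sum of $G=\sum_td_t$ independent fair coins.

Apply Lemma A.1 with $\Phi=I-P$. The largest probability of a sum of $q$ fair coins is at most $(q+1)^{-1/2}$, and $\mathsf E(G+1)^{-1}\le2/(r+1)$. Therefore,

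$$\|LP^k\|_{(i)}\le4\,\mathsf E(G+1)^{-1/2}+\frac4{\sqrt{r+1}}\le\frac{10}{\sqrt{r+1}}\le15\sqrt{\frac\theta k}.\qquad∎$$

**Proof of Lemma 1.** In the killed chain with transition matrix $B$, let $f_m$ be the probability that the first return to $j$ occurs at time $m$. The $(j,j)$ entry of $(I-zB)^{-1}$ equals $1/(1-\sum_mf_mz^m)$. So the reciprocal of the entry in question is

$$\frac{1-\sum_mf_mz^m}{1-z}=\sum_{m\ge0}(1-f_1-\dots-f_m)z^m,$$

and this series has nonnegative coefficients. ∎

**Proof of Proposition 2.** By (3), (6) and Lemma 1, $(E_\tau)_{jj}\ge0$. Splitting a walk from $i$ at its first visit to $j$ gives $(R_\tau)_{ij}=F_{ij}\,(R_\tau)_{jj}$. Here $F_{ij}\in[0,1]$ is the generating function of the hitting time of $j$, evaluated at $z=\tau/(1+\tau)$, and $F_{jj}=1$. Since $F_{ij}$ is nondecreasing in $\tau$,

$$(E_\tau)_{ij}\le F_{ij}\,(E_\tau)_{jj}\le(E_\tau)_{jj}.$$

Each row of $E_\tau$ sums to zero, so its norm is twice the sum of its positive entries. Thus $\|E_\tau\|\le2\operatorname{tr}E_\tau$. Finally, (4) and (6) give $\int_0^\infty\operatorname{tr}E_\tau\,d\tau/\tau=n-\nu$. ∎

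**Proof of Proposition 3.** All matrices in this proof commute. Let $J$ be the integral in the statement, and put

$$B_p=\int_0^\infty\sum_{k\ge0}\|E_\tau^pLP^k\|\,\frac{d\tau}\tau,\qquad p=1,2.$$

By Proposition 2, $B_1\le2(n-\nu)\Lambda(P)<\infty$. By (4) and (6), $L=\int_0^\infty E_\tau L\,d\tau/\tau$, so $\Lambda(P)\le B_1$.

The polynomial $q(x)=10x^3-15x^4+6x^5$ satisfies $q(0)=0$, $q(1)=1$ and $q'(x)=30x^2(1-x)^2$. Hence $-\sigma\frac d{d\sigma}q(R_\sigma)=30E_\sigma^3$, and integration yields

$$L=30\int_0^\infty E_\sigma^3L\,\frac{d\sigma}\sigma.$$

It follows that

$$\|E_\tau LP^k\|\le30\int_0^\infty\|E_\tau E_\sigma\|\,\|E_\sigma^2LP^k\|\,\frac{d\sigma}\sigma.$$

We have $E_\tau E_\sigma=(\sigma/\tau)(I-R_\tau)^2R_\sigma^2$, and the same identity holds with $\sigma$ and $\tau$ exchanged. So $\|E_\tau E_\sigma\|\le4\min(\sigma/\tau,\tau/\sigma)$. The integral of this bound against $d\tau/\tau$ equals $8$, whence

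$$B_1\le240B_2.$$

Now split the sum in $B_2$ at $k=D(\tau)$. Since $E_\tau L=(I-R_\tau)^2/\tau$, each term with $k<D(\tau)$ is at most $4\|E_\tau\|/\tau$. Each remaining term is at most $\varepsilon\|E_\tau LP^{k-D(\tau)}\|$. Therefore,

$$B_2\le4J+\varepsilon B_1.$$

The last two displays give $B_1\le960J+B_1/2$. As $B_1$ is finite, $\Lambda(P)\le B_1\le1920J$. ∎

**Proof of Lemma 2.**

1\. Fix a path $\eta=(i_0,\ldots,i_d)$ that occurs with positive probability. Let $P_t$ be $P$ with the rows and columns $i_0,\ldots,i_{t-1}$ deleted, so that $P_0=P$. An empty matrix has determinant $1$ and trace $0$.

A walk with loop erasure $\eta$ decomposes uniquely into the $d$ steps of $\eta$ and $d+1$ closed walks. The closed walk at $i_t$ avoids $i_0,\ldots,i_{t-1}$. By Cramer's rule, such closed walks have the generating function $\det(I-zP_{t+1})/\det(I-zP_t)$. The product over $t$ telescopes. Hence the generating function, by length, of the probabilities of the walks with loop erasure $\eta$ is a positive constant times

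$$z^d\,\frac{\det(I-zP_{d+1})}{\det(I-zP)}=z^d\exp\sum_{m\ge1}\frac{\kappa_mz^m}m,\qquad\kappa_m=\operatorname{tr}P^m-\operatorname{tr}P_{d+1}^m.$$

Here $0\le\kappa_m\le n$, and the same formula defines $\kappa_0=d+1$. With $z_0=1-\lambda$, we obtain

$$\mathsf E[x^\zeta\mid\eta]=x^d\exp\sum_{m\ge1}a_m(x^m-1),\qquad a_m=\frac{\kappa_mz_0^m}m.$$

This proves item 1.

2\. We have $v=\sum_{m\le M}m\kappa_mz_0^m$. Define two more functions of $\eta$:

$$c_1=\sum_{m\ge0}\kappa_mz_0^m=\mathsf E[\zeta+1\mid\eta],\qquad c_3=\sum_{m\ge1}m^2\kappa_mz_0^m\le\mathsf E[\zeta^3\mid\eta].$$

The inequality holds because $(\sum_mmZ_m)^3\ge\sum_mm^3Z_m$.

Put $z=1-\omega$. By Lemma 1, the function

$$N(\omega)-\omega\sum_{m\ge0}\kappa_mz^m=\omega\operatorname{tr}(I-zP_{d+1})^{-1}$$

is nondecreasing in $\omega$. Differentiating it gives

$$h(\omega)\ge\kappa_0+\sum_{m\ge1}\kappa_m\bigl(z^m-m\omega z^{m-1}\bigr).\tag{A.1}$$

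We estimate the bracket in two ways. By convexity, $z^m\ge z_0^m-m\omega z_0^{m-1}$. Since $z\le z_0$ and $z_0\ge1/2$,

$$z^m-m\omega z^{m-1}\ge z_0^m(1-4m\omega).$$

We use this for $m\le M$. If $m>M$, then $m\lambda\ge1$, so $x(1-x)^{m-1}$ decreases on $[\lambda,1]$. In this case,

$$z^m-m\omega z^{m-1}\ge-2m\lambda z_0^m\ge z_0^m(1-3m\lambda)\ge z_0^m\Bigl(1-\frac{3\lambda m^2}M\Bigr).$$

Substituting into (A.1), we find that every $\eta$ satisfies

$$4\lambda\omega v\ge\lambda c_1-\frac{3\lambda^2c_3}M-\lambda h(\omega).\tag{A.2}$$

The geometric variable $\zeta$ has $\mathsf E(\zeta+1)=1/\lambda$, $\mathsf E(\zeta+1)^2\le2/\lambda^2$ and $\mathsf E\zeta^3\le6/\lambda^3$. Thus $\lambda c_1$ has mean $1$ and second moment at most $2$. The Paley–Zygmund and Markov inequalities give

$$\mathsf P\Bigl(\lambda c_1\ge\frac12\Bigr)\ge\frac18,\qquad\mathsf P\Bigl(\frac{3\lambda^2c_3}M>\frac18\Bigr)\le\frac{144}{\lambda M}=\frac1{16}.$$

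So, with probability at least $1/16$, the right side of (A.2) is at least $\frac12-\frac18-\frac18=\frac14$. ∎

The proof of Proposition 4 needs one more lemma. By (3) and (6), $E_\tau=\sum_m\varphi_\tau(m)P^m$, where $\varphi_\tau=\rho_\tau-\rho_\tau*\rho_\tau$. Note that $\|\varphi_\tau\|_1\le2$ and $\sum_mm|\varphi_\tau(m)|\le3\tau$.

**Lemma A.2.** *Let $Y=d+\sum_{m\ge1}mZ_m$, where $d$ is an integer and the $Z_m$ are independent Poisson variables with summable means $a_m$. If $M\ge1$ and $v=\sum_{m\le M}m^2a_m>0$, then*

$$\sum_{u\in\mathbb Z}\bigl|\mathsf E\varphi_\tau(Y-u)\bigr|\le\frac\tau{\sqrt v}+\frac{4M}\tau.$$

**Proof of Lemma A.2.** Let $\delta_0$ be the unit mass at zero, and put $g=\tau\,\rho_\tau*\rho_\tau$. The identity $\tau\nabla\rho_\tau=\delta_0-\rho_\tau$ gives $\nabla g=\varphi_\tau$ and $\tau\nabla\varphi_\tau=(\delta_0-\rho_\tau)*(\delta_0-\rho_\tau)$. Also $\|g\|_1=\tau$ and $\|\nabla\varphi_\tau\|_1\le4/\tau$.

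Put $U=\sum_{m\le M}m(Z_m-a_m)$, so that $\mathsf EU^2=v$. For bounded $f$, the Poisson identity [14] reads

$$\mathsf E[(Z_m-a_m)f(Y)]=a_m\,\mathsf E[f(Y+m)-f(Y)].$$

Consequently,

$$\mathsf E[Ug(Y-u)]=\sum_{m\le M}ma_m\sum_{j=1}^m\mathsf E\varphi_\tau(Y+j-u).$$

The moduli of the left side, summed over $u$, give at most $\tau\sqrt v$. Replacing $Y+j$ by $Y$ turns the right side into $v\,\mathsf E\varphi_\tau(Y-u)$. The moduli of the resulting errors, summed over $u$, give at most $vM\|\nabla\varphi_\tau\|_1\le4vM/\tau$. Dividing by $v$ proves the lemma. ∎

**Proof of Proposition 4.** We have $\|E_\tau P^k\|\le\tau\|LP^k\|$. So $D(\tau)=0$ if $2\tau\le\varepsilon$, and otherwise Proposition 1 gives $D(\tau)\le\lceil225\,\theta\tau^2/\varepsilon^2\rceil$. Hence, for an absolute constant $C_2$,

$$D(\tau)\le C_2\theta\tau^2\quad\text{for all }\tau>0.\tag{A.3}$$

Put $K=36864/\varepsilon$. For $\tau<2K$, the proposition follows from (A.3). Assume from now on that $\tau\ge2K$, and let $\lambda=K/\tau\le1/2$. Then $\tau/(8K)=1/(8\lambda)$.

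If $h>1/(8\lambda)$ throughout $[\lambda,1]$, then $1\le\lambda+H(\tau)$. In this case (A.3) gives $D(\tau)\le C_2\theta(K\tau+\tau^2H(\tau))$, as required.

Otherwise, let $\omega$ be the smallest point of $[\lambda,1]$ at which $h(\omega)\le1/(8\lambda)$. Then $\omega\le\lambda+H(\tau)$. It therefore suffices to prove that

$$D(\tau)\le C_3\tau^2\omega\tag{A.4}$$

for an absolute constant $C_3$.

Fix a state $i$ and an integer $r\ge2$. Run the chain from $i$ through $r$ consecutive stages. Let their durations $\zeta_1,\ldots,\zeta_r$ be distributed as in Lemma 2, independent of one another and of the chain. Let $\eta_t$ be the loop erasure of the walk made during stage $t$. We apply Lemma A.1 with

$$Y=\zeta_1+\dots+\zeta_r,\qquad X^*=X_Y,\qquad W=(\eta_1,\ldots,\eta_r),\qquad\varphi=\varphi_\tau.$$

By the Markov property, the durations are conditionally independent given $W$, with the laws described in Lemma 2. So, given $W$, the variable $Y$ has the form required in Lemma A.2, with $M=2304/\lambda$ and $v=\sum_tv(\eta_t)$.

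Call stage $t$ *good* if $v(\eta_t)\ge1/(16\lambda\omega)$. By Lemma 2, each stage is good with conditional probability at least $1/16$, whatever happened earlier. The number of good stages thus stochastically dominates a binomial variable with parameters $r$ and $1/16$. By Chebyshev's inequality, it is less than $r/32$ with probability at most $64/r$.

On this exceptional event we use $\Psi\le2$. Outside it, $v\ge r/(512\lambda\omega)$. Since $\tau=K/\lambda$, Lemma A.2 gives

$$\mathsf E\Psi\le\frac{128}r+23K\sqrt{\frac\omega{\lambda r}}+\frac{9216}K.$$

The law $b$ of $Y$ is negative binomial, hence unimodal. For $|\xi|\le\pi$,

$$\bigl|\mathsf Ee^{\mathrm i\xi Y}\bigr|=\Bigl(1+\frac{4(1-\lambda)\sin^2(\xi/2)}{\lambda^2}\Bigr)^{-r/2}\le\Bigl(1+\frac{r\xi^2}{\pi^2\lambda^2}\Bigr)^{-1}.$$

Fourier inversion yields $\max b\le\pi\lambda/(2\sqrt r)$, so $\|\nabla b\|_1\le4\lambda/\sqrt r$.

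Since $\mathsf EY\le r/\lambda$ and $i$ was arbitrary, Lemma A.1 shows that, for $k\ge2r/\lambda$,

$$\|E_\tau P^k\|\le\frac{18432}K+\frac{256}r+46K\sqrt{\frac\omega{\lambda r}}+\frac{24K}{\sqrt r}.$$

The first term equals $\varepsilon/2$. Take $r=\lceil C_4\,\omega/\lambda\rceil$. Because $\omega/\lambda\ge1$, a sufficiently large absolute constant $C_4\ge2$ makes the sum of the other three terms at most $\varepsilon/2$. Hence

$$D(\tau)\le\lceil2r/\lambda\rceil\le(2C_4+3)\,\frac\omega{\lambda^2}\le(2C_4+3)\,\tau^2\omega,$$

which is (A.4). ∎

## REFERENCES

1. DeGroot, M.H., Reaching a Consensus, *J. Am. Statist. Assoc.*, 1974, vol. 69, pp. 118–121.
2. Agaev, R.P. and Chebotarev, P.Yu., The Projection Method for Reaching Consensus and the Regularized Power Limit of a Stochastic Matrix, *Autom. Remote Control*, 2011, vol. 72, no. 12, pp. 2458–2476; arXiv:1109.3948.
3. Chazelle, B., The Total $s$-Energy of a Multiagent System, *SIAM J. Control Optim.*, 2011, vol. 49, pp. 1680–1706.
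4. Frasca, P., Carli, R., Fagnani, F., and Zampieri, S., Average Consensus on Networks with Quantized Communication, *Int. J. Robust Nonlinear Control*, 2009, vol. 19, pp. 1787–1816.
5. Seyboth, G.S., Dimarogonas, D.V., and Johansson, K.H., Event-Based Broadcasting for Multi-Agent Average Consensus, *Automatica*, 2013, vol. 49, pp. 245–252.
6. Micchelli, C.A. and Willoughby, R.A., On Functions Which Preserve the Class of Stieltjes Matrices, *Linear Algebra Appl.*, 1979, vol. 23, pp. 141–156.
7. Fill, J.A., On Hitting Times and Fastest Strong Stationary Times for Skip-Free and More General Chains, *J. Theoret. Probab.*, 2009, vol. 22, pp. 587–600.
8. Ornstein, D. and Sucheston, L., An Operator Theorem on $L_1$ Convergence to Zero with Applications to Markov Kernels, *Ann. Math. Statist.*, 1970, vol. 41, pp. 1631–1639.
9. Yao, R., A Proof of the Steepest Increase Conjecture of a Phase-Type Density, *Stoch. Models*, 2002, vol. 18, pp. 1–6.
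10. Dmitriev, N.A. and Dynkin, E.B., Characteristic Roots of Stochastic Matrices, *Izv. Akad. Nauk SSSR, Ser. Mat.*, 1946, vol. 10, pp. 167–184.
11. Boyd, S. and Doyle, J., Comparison of Peak and RMS Gains for Discrete-Time Systems, *Syst. Control Lett.*, 1987, vol. 9, pp. 1–6.
12. Chebotarev, P. and Agaev, R., Forest Matrices Around the Laplacian Matrix, *Linear Algebra Appl.*, 2002, vol. 356, pp. 253–274.
13. Lawler, G.F. and Limic, V., *Random Walk: A Modern Introduction*, Cambridge: Cambridge Univ. Press, 2010.
14. Chen, L.H.Y., Poisson Approximation for Dependent Trials, *Ann. Probab.*, 1975, vol. 3, pp. 534–545.
15. Haase, M., *The Functional Calculus for Sectorial Operators*, Basel: Birkhäuser, 2006.
16. Avena, L. and Gaudillière, A., Two Applications of Random Spanning Forests, *J. Theoret. Probab.*, 2018, vol. 31, pp. 1975–2004.
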